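# Reed–Solomon Structure in Maximally Recoverable Codes of Fixed Locality over Polynomial-Size Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a small field forces on a maximally recoverable code. Fix a locality $r\ge2$ and an exponent $A$. We show that every linear $(n,k,r)$ maximally recoverable code with $k>r$ and at least two global parities, over a field of size at most $n^A$, is a direct sum of $n^{o(1)}$ codes of generalized Reed–Solomon form. The summands share one evaluation point per repair set, and their column multipliers may vanish. Consequently, the code and all MDS codes obtained from it by puncturing and shortening have Cauchy-like systematic generator matrices of displacement rank $n^{o(1)}$. Each correctable erasure pattern can be corrected by a linear circuit of size $n^{1+o(1)}$. The proof analyzes random minors and works in every characteristic.

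## I. Introduction

A distributed storage system must survive many simultaneous failures, although it usually repairs one node at a time. Locally recoverable codes (LRCs) [1] serve both needs by making each symbol computable from a few others.

The most reliable LRCs are the *maximally recoverable* ones, also called partial MDS codes [2], [3]. An $(n,k,r)$ MR-LRC is a linear $[n,k]$ code over $\mathbb F_q$ whose coordinates are split into $g=n/(r+1)$ repair sets of size $r+1$. Each repair set has a parity check involving all its symbols, and any $k$ coordinates containing no whole repair set form an information set. There are $h=gr-k$ global parities.

Random coefficients give MR-LRCs over exponentially large fields. Much smaller fields are reached algebraically [4]–[7]. For fixed $r$, linearized Reed–Solomon codes give $q=O(n^r)$ [5]. Lower bounds appear in [4], [8], and [9] surveys the area. Grezet, Westerbäck, Freij-Hollanti and Hollanti [10] approached the field size through the MDS codes inside an MR-LRC. They determined the lengths of these codes and concluded that new techniques were needed.

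In this paper we ask what these MDS codes, and the MR-LRC itself, look like. Write $\star$ for the coordinatewise product. Fix $r\ge2$ and $A$, and let $\mathcal C$ be an MR-LRC with $k>r$, $h\ge2$, $q\le n^A$ and $n$ sufficiently large. We prove (Theorem 1) that some $y\in\mathbb F_q^n$ satisfies
$$\dim(\mathcal C+y\star\mathcal C)\le k+\exp\big((\log\log n)^{O(1)}\big).$$
The vector $y$ is constant on repair sets and takes each value on only $n^{o(1)}$ of them.

For Reed–Solomon codes the excess over $k$ is at most $1$. For the codes of [5] it is at most $r$, with $y$ given by field norms. Thus every construction over a polynomial-size field shares this feature of the known ones. The statement is nontrivial once $k$ and $h$ both exceed the error term.

For MDS codes, classification theorems in the tradition of Segre need a length close to $q$ [11]. The inverse theorems of [12], [13] assume a small Schur square. We know of no earlier result that derives such structure from a polynomial bound on $q$.

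The proof has three parts. Section III shows that the points of every low-rank minor are largely confined to a set of about $q$ points with a short description. Section IV compares the information in a random contraction with the cost of describing its effect. The local parities make the description unexpectedly short, and this produces $y$ on one minor. Section V extends $y$ to the whole code.

We adapt several known ideas: the two-query locally decodable code bound [14], the boosting argument of [15], the random hyperplane of [8], and Petridis's proof of Plünnecke's inequality [16], linearized in [17]. Containers for arcs in fixed dimension appear in [18].

## II. Preliminaries

### A. Frames and minors

Write $\mathbb F=\mathbb F_q$. Nonzero vectors are also regarded as projective points. A *frame* is a tuple $(x_0,\dots,x_r)$ of vectors with sum zero, and $x_0$ is its *anchor*. Its *items* are its single vectors, of size $1$, and the whole frame, of size $r$.

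**Definition 1.** A family of frames in $\mathbb F^d$ is a *system* if any items from distinct frames, of total size $s\le d$, span a space of dimension $s$.

In a system, a subspace of dimension $t<d$ contains vectors of at most $t$ frames. We use this repeatedly.

**Proposition 1.** *An MR-LRC with $k>r$ gives systems of $g$ frames in $\mathbb F^k$ and in $\mathbb F^h$.*

*Proof.* Scale the coordinates so that the local checks are sums. The generator columns of a repair set form a frame, and items of total size at most $k$ extend to an information set.

For the second system, let $p_0,\dots,p_r\in\mathbb F^h$ be the columns of the global checks on a repair set. Put $x_j=p_j-p_{j-1}$ cyclically. A dependence among items of total size at most $h$ would give a nonzero codeword supported on a correctable erasure pattern. ∎

We use the system of dimension $\kappa=\min\{k,h\}\le gr/2$, and write $C$ for the space of linear forms on $\mathbb F^\kappa$.

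*Contracting* items from distinct frames means passing to the quotient by their span. The other frames, called *free*, form a system there. The forms vanishing on the contracted items constitute a *window* $V\subseteq C$. A *minor* is a subfamily of the free frames in $V^*$, where the vectors of each frame may be renumbered or rescaled together.

There are minors with at least $g/2-r$ frames in every dimension up to $\kappa$. Dimension two gives $q\ge g/3$ when $\kappa\ge2$ and $n$ is large.

Let $V$ be a space of functions on a set, and let $y$ be a function on that set. A *relation* is a pair $(f,f')\in V^2$ with $f'=yf$. The *defect* of $y$ is
$$\operatorname{def}(y,V)=\dim(V+yV)-\dim V=\dim V-\dim\{\text{relations}\}.$$
It is subadditive under sums and products of functions, and is unchanged by inversion. It changes by at most one when $V$ gains or loses a dimension. Also,
$$\dim(V+yV+\dots+y^sV)\le\dim V+s\operatorname{def}(y,V).\tag{1}$$

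If $y$ is constant on repair sets, then $\operatorname{def}(y,\mathcal C)=\operatorname{def}(y,C)$. For the second system this holds because $y$ preserves the span of the local checks, and a code and its dual have equal defects.

### B. Asymptotic conventions

Fix $r\ge2$ and, without loss of generality, $A\ge r$. Put $\Lambda_c=\exp((\log\log n)^c)$. We argue along a sequence of codes with $n\to\infty$ and $q\le n^A$. All objects depend on the index of the sequence, and statements and limits are taken along a fixed nonprincipal ultrafilter.

- A number is *small* if it is at most $\Lambda_c$ for some constant $c$.
- A fraction is *dense* if its reciprocal is small, and *negligible* otherwise. Subsets are named by their relative size.
- A minor is *large* if it has $n^{1-o(1)}$ frames.
- An object is *cheap* if its Kolmogorov complexity, given $\mathbb F$, is small.

Anything computed from cheap data is cheap. For small $D$, the list of all objects of complexity at most $D$ is cheap, since it is determined by the number of halting programs of length at most $D$. A bound valid for every choice from given finite families is uniform over them, since one can choose the worst member at each index.

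Random anchors and frames are uniform and independent, and "w.h.p." means with probability tending to one. Until Theorem 1, we assume that $\kappa$ is not small. Put $\lambda=\lceil\log_2q\rceil$ and $\ell=4\lambda^2$.

### C. Projections

For a set $\Gamma$ of projective points and a subspace $Z$, let $\Gamma(Z)$ consist of the points of $\Gamma$ that lie in $Z$ or have the same image modulo $Z$ as another point of $\Gamma$.

**Lemma 1.** *Let $|\Gamma|<2^\ell$.*

1. *If any $4\ell$ of the subspaces $Z_i$ are independent, then $\sum_i|\Gamma(Z_i)|\le5\ell|\Gamma|$.*
2. *If $W$ is spanned by $s\le d-4\ell$ random anchors of a system of $g'$ frames in $\mathbb F^d$, then $\mathbb E|\Gamma(W)|\le10\ell s|\Gamma|/g'$.*

*Proof.* Call $i$ *active* at $x$ if $x\notin Z_i$ and $x$ shares its image modulo $Z_i$ with another point. Suppose every point has more than $2\ell$ active indices, and fix a point $x$. If $x$ lies in a sum of at most $2\ell$ of the $Z_i$, the minimal such sum is unique, and we forbid one of its indices.

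Walk $\ell$ steps from $x$, each time moving to a partner along a new, allowed, active index. The endpoint has the form $ax+\sum_i z_i$ with $a\ne0$ and $0\ne z_i\in Z_i$. It therefore determines the set of indices used. There are at least $\binom{2\ell}{\ell}\ge2^\ell$ such sets, a contradiction.

So some point has at most $2\ell$ active indices. Deleting it removes at most $4\ell$ active pairs. By induction there are at most $4\ell|\Gamma|$ active pairs. Each point lies in at most one $Z_i$, which proves part 1.

For part 2, project from one anchor at a time. Each step lowers the number of image points by at most $5\ell|\Gamma|/g'$ in expectation, and $|\Gamma(W)|$ is at most twice the total decrease. ∎

We also need the following observation. Suppose each of $x_1,\dots,x_s\in\Gamma$ lies outside $\Gamma(Z)$, where $Z$ is the span of the others. Then the $x_i$ are independent and their span contains no other point of $\Gamma$. We call such a tuple *isolated*.

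## III. Containers and Critical Minors

**Proposition 2.** *A large minor of small dimension $d\ge\Lambda_2$ has a dense set of anchors inside a cheap set of at most $d^4q$ points.*

*Proof.* We first imitate the uniform distribution $\alpha$ on the anchors by a cheap distribution $\mu$.

A *level* of $\mu$ is a set $\Gamma=\{x:2^{-a}<\mu(x)\le2^{1-a}\}$ with $1\le a\le d^2$. Consider two events for a tuple of $2d^2$ points:

- (E1) Any $d$ entries are independent.
- (E2) The span $Z$ of the first $d-4\ell-1$ entries satisfies $|\Gamma(Z)|\le d^{-10}|\Gamma|$.

A *test* is a level $\Gamma$, the set of $x\in\Gamma$ for which one of these events holds when $x$ fills a given position of an otherwise fixed tuple, or the complement of such a set.

Put $\eta=d^{-20}$ and start with $\mu$ uniform on projective space. While some test $X$ has $\alpha(X)>\mu(X)+\eta$, multiply $\mu$ by $1+\eta$ on $X$ and renormalize. The relative entropy of $\alpha$ with respect to $\mu$ starts below $d^2$ and falls by at least $\eta^2/2$ in each round. Hence the final $\mu$ is cheap.

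Some level $\Gamma$ has $\mu(\Gamma)\ge1/(2d^2)$, so $\alpha(\Gamma)$ is dense. Let $\nu$ be $\mu$ conditioned on $\Gamma$, so that $\nu(x)\le2/|\Gamma|$. For random anchors in $\Gamma$, (E1) fails with negligible probability. So does (E2) when $|\Gamma|<2^\ell$, by Lemma 1. Replacing the entries one at a time by $\nu$-points changes these probabilities by at most $8d^4\eta$. Thus under $\nu$ they are at most $d^{-10}$.

Suppose $|\Gamma|>d^4q$. For $d$ independent $\nu$-points, let $X$ be the union of the spans of their $\lambda$-subsets. We claim that
$$\Pr[\nu(X)>1/(d^2q)]\le d^{-2}.\tag{2}$$
If $|\Gamma|\ge2^\ell$, this follows from $|X|\le(dq)^\lambda\le2^{\ell/2}$. Otherwise, fix $\lambda+1$ disjoint blocks of $4\ell$ positions. By (E2), the complement of each block is isolated except with probability $3d^{-9}$. Every $\lambda$-subset avoids a block, so then $|X\cap\Gamma|\le d$. This proves (2).

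For a uniform linear form $\xi$, the number $\nu(\ker\xi)$ has mean $1/q$ and variance at most $2/(d^4q^2)$. So at least three quarters of the forms satisfy $|q\nu(\ker\xi)-1|\le1/d$. Choose one of these uniformly, and sample $v_1,\dots,v_d$ from $\nu$ conditioned on its kernel. At a tuple of rank $t$, any $j$ of these points have density at most
$$\tfrac43(1-1/d)^{-j}q^{j-t}\le6q^{j-t}\tag{3}$$
with respect to $\nu^j$.

The points lie in a hyperplane, so there is a first $v_j$ in the span of its predecessors. For each $j$, by (2) and (3), the probability that this happens with $v_j$ spanned by at most $\lambda$ predecessors is at most
$$6\,\mathbb E\min\{1,2q\nu(X)\}\le18/d^2.$$
Hence, for some $j$, with probability at least $1/(2d)$ the first dependence occurs at $j$ and needs more than $\lambda$ predecessors.

Let $\varphi$ be the density of $(v_1,\dots,v_j)$ times the indicator of this event. Under $\nu^j$ we have $\mathbb E\varphi\ge1/(2d)$ and $\varphi\le6q$. On the event, any $\lambda$ points are independent. By (3), the conditional expectation of $\varphi$ given at most $\lambda$ entries is therefore at most $6$.

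Take $2d$ independent $\nu$-points for each position, and let $Y$ be the average of $\varphi$ over all selections. Two random selections agree in more than $\lambda$ positions with probability at most $2^{-\lambda}\le1/q$. Thus $\mathbb EY^2\le12\,\mathbb E\varphi$, and $\Pr[Y>0]\ge1/(24d)$. This contradicts the bound on the failure of (E1). ∎

The *exponent* of a large minor is the infimum of the numbers $p$ for which a cheap set of size at most $n^p$ contains a dense set of its anchors. Take the supremum of the exponents over small dimensions at least $\Lambda_c$, and let $P$ be its limit as $c\to\infty$. Proposition 2 gives $1\le P\le A$.

Fix $\varepsilon>0$, sufficiently small in terms of $r$ and $A$. Choose a small $d_*\ge\Lambda_2$ such that all exponents in small dimensions at least $d_*$ are below $P+\varepsilon/2$.

**Lemma 2.** *For each small $e\ge d_*$ there is a small $D(e)\ge e^5$ such that every large minor in $\mathbb F^e$ has a set $\Omega$ with the following properties.*

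1. *It has at most $n^{P+\varepsilon}$ points and complexity at most $D(e)$.*
2. *Every hyperplane contains at most $n^{P-1+2\varepsilon}$ of its points.*
3. *All but a fraction $e^{-3}$ of the frames lie in $\Omega$ and satisfy $|\Omega(\langle x_1,\dots,x_{r-1}\rangle)|\le n^{P-1+2\varepsilon}$.*

*Proof.* There is one constant $c$ such that every large minor in $\mathbb F^e$ has a fraction $1/\Lambda_c$ of its anchors in a set of size at most $n^{P+\varepsilon/2}$ and complexity at most $\Lambda_c$. Otherwise, a diagonal choice among counterexamples, with $c\to\infty$ slowly, gives a large minor of exponent at least $P+\varepsilon/2$.

Apply this repeatedly to the uncovered frames, for each of the $r+1$ positions, until at most a fraction $e^{-4}$ remains. The union of the resulting sets has property 1.

Now repeatedly delete the points of any hyperplane violating property 2. There are at most $n^{1-\varepsilon}$ deletions, and each affects fewer than $e$ frames. Lemma 1 and Markov's inequality give property 3. ∎

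**Definition 2.** A large minor of small dimension at least $d_*$ is *critical* if its anchors lie in a cheap set $\Gamma$ of size at most $n^{P+\varepsilon}$, while every cheap set of size at most $n^{P-\varepsilon}$ contains a negligible fraction of them.

By the definition of $P$, critical minors exist in arbitrarily large small dimensions. Dense subfamilies of a critical minor are critical. We measure information in *digits* of $\log_2n$ bits.

**Lemma 3.** *Take a critical minor in $\mathbb F^d$. Let $\pi:\mathbb F^d\to\mathbb F^e$, with $e\ge d_*$, contract $s=d-e$ random anchors, and let $W=\ker\pi$.*

1. *W.h.p. the contracted minor is critical.*
2. *Let $d\ge D(e)$. An algorithm with cheap data independent of $W$ cannot recover $W$ from $(P-3\varepsilon)d$ digits with probability bounded away from zero.*

*Proof.* By Lemma 1, $|\Gamma(W)|\le n^{P-\varepsilon}$ except with negligible probability. This cheap set then contains a negligible fraction of the anchors, and $\pi$ is injective on the rest of $\Gamma$. Pulling back cheap sets proves part 1. The same argument, omitting one anchor at a time, shows that the contracted tuple is isolated w.h.p.

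If part 2 fails, fix suitable data. Then $W$ lies, with probability bounded away from zero, in a cheap family of at most $n^{(P-2\varepsilon)s}$ subspaces. At most $n^{(P-\varepsilon)s}$ isolated tuples span members of this family.

For each such tuple there is an $i$ for which the number of tuples sharing its first $i$ entries is at least $n^{-(P-\varepsilon)}$ times the number sharing its first $i-1$. Given the first $i-1$ entries, the points with this property form a cheap set of size at most $n^{P-\varepsilon}$. Each $i$ therefore contributes negligible probability, a contradiction. ∎

We shall contradict part 2 by describing $\pi$ on a list of $O(d)$ independent random frames known to the decoder. First send the set $\Omega$ of the contracted minor. Then send the positions and full images of the listed frames that violate Lemma 2(3). For $d\ge D(e)$, this takes $o(d)$ digits w.h.p. For the other frames, projective images have the following costs.

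| Data | Digits |
|---|---|
| $\pi x_0$ | $P+O(\varepsilon)$ |
| $\pi x_0$, given a hyperplane containing it | $P-1+O(\varepsilon)$ |
| $\pi x_1,\dots,\pi x_r$ together | $rP-1+O(\varepsilon)$ |

The last line holds because $x_0$ and $x_r$ are distinct points with the same image modulo $x_1,\dots,x_{r-1}$. This saving is the source of all the structure found below.

## IV. A Function of Small Defect on One Minor

Put $\beta=1/(10rA)$.

**Lemma 4.** *In Lemma 3, let $d\ge D(e)$ be a multiple of $r$. Let $b_1,\dots,b_d$ be the vectors $x_1,\dots,x_r$ of $d/r$ random frames. Let $a_1,\dots,a_j$ be $j=\lfloor\beta d\rfloor$ further random anchors. W.h.p. the space*
$$\Delta=\{T:\mathbb F^d\to\mathbb F^e\text{ linear}:\ Tv\in\mathbb F\,\pi v\text{ for all these }d+j\text{ vectors }v\}$$
*has dimension at least $8\beta d$.*

*Proof.* The projective images cost $(P-1/r+\beta P+O(\varepsilon))d$ digits and determine $\Delta$. Another $A\dim\Delta$ digits determine $\pi$. Apply Lemma 3(2). ∎

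After discarding a small number of frames, we can scale all anchors into one affine hyperplane not containing zero. We then call a minor *$Q$-irreducible* if every polynomial of degree at most $Q$ vanishes either at all anchors or at no more than a fraction $1/Q$ of them.

**Proposition 3.** *Let $e\ge d_*$, $d\ge D(e)+r$ and $Q\ge e^{10}$ be small. Contract a critical minor in $\mathbb F^d$ to dimension $e$ by random anchors. W.h.p. the result has a $Q$-irreducible critical subfamily, whose density is at least the reciprocal of a small number depending only on $d$ and $Q$.*

*Proof.* Contracting fewer than $r$ anchors first, we may assume that $r\mid d$. Use the notation of Lemma 4.

*Step 1: rank-one tensors.* For a map $T$ diagonal in the basis $(b_i)$ and for $t\in\mathbb F^j$, form the $d\times j$ matrix with columns $Ta_i-t_ia_i$. These matrices form a space $\mathcal O\subseteq\mathbb F^d\otimes\mathbb F^j$ of dimension at most $2d$. Through $T\mapsto\pi T$, the space $\Delta$ corresponds to the pairs $(T,t)$ whose matrix has all columns in $W$. Define
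$$\Xi(x,W)=\{\xi\in\mathbb F^j:\ x\otimes\xi\in\mathcal O+W\otimes\mathbb F^j\}.$$
Take $d^3$ auxiliary random anchors $v$ and put $\Xi_0=\sum_v\Xi(v,W)$. We show that $\dim\Xi_0>j/2$ w.h.p.

Write a matrix arising from $\Delta$ as $\sum_z z\otimes\xi_z$, over the contracted anchors $z$. Then $\xi_z\in\Xi(z,W_z)$, where $W_z$ is spanned by the other contracted anchors. By exchangeability,
$$\Xi(z,W_z)\subseteq\sum_v\Xi(v,W_z)\subseteq\Xi_0$$
except with probability at most $j/d^3$. So w.h.p. all matrices arising from $\Delta$ have their rows in $\Xi_0$.

Also, w.h.p. any $j$ rows of the matrix $(a_1\cdots a_j)$, written in the basis $(b_i)$, have rank greater than $j/2$. Indeed, the failure probability is at most $2^{d+j}n^{-(1-o(1))j/2}$.

Suppose $\dim\Xi_0\le j/2$. Then fewer than $j$ of those rows lie in $\Xi_0$. So the elements of $\Delta$ with $t=0$ form a space of dimension less than $j$. This gives $\dim\Delta<2j$, contrary to Lemma 4.

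*Step 2: slow growth.* The *support* of a linear form on $\mathbb F^j$ is the set of remaining anchors $x$ for which the form is nonzero on $\Xi(x,W)$. Repeatedly delete nonempty supports containing at most a fraction $d^{-5}$ of all anchors. There are at most $j$ deletions, so w.h.p. no auxiliary anchor is deleted.

Consider functions on the pairs $(x,\xi)$ with $x$ undeleted and $\xi\in\Xi(x,W)$. The linear forms in $\xi$ give a space $X$ of dimension greater than $j/2$. Let $V$ be the space of linear forms in $x$ modulo $W$. The span $VX$ of products has dimension at most $\dim\mathcal O\le2d$.

Choose a nonzero subspace $X_1\subseteq X$ minimizing $\gamma=\dim VX_1/\dim X_1$, so that $\gamma\le5/\beta$. For every space $Z$ of functions,
$$\dim VZX_1\le\gamma\dim ZX_1.\tag{4}$$
To see this, adjoin a function $z$ to $Z$ and put $X_2=\{f\in X_1:zf\in ZX_1\}$. The dimension of $ZX_1$ increases by $\dim X_1-\dim X_2$. That of $VZX_1$ increases by at most $\dim VX_1-\dim VX_2\le\gamma(\dim X_1-\dim X_2)$.

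Let $I_0$ be the support of a nonzero member of $X_1$. It has density at least $d^{-5}$. Write $H_I(t)$ for the dimension of the degree-$t$ forms restricted to $I$. By (4), $H_{I_0}(t)\le\gamma^tj$. With $J=\lceil\log_2d\rceil$ and $E=\lceil10/\beta\rceil J$, this gives $H_{I_0}(J)\le\binom{J+E}{E}$.

By Macaulay's theorem [19, Theorem 4.2.10], a Hilbert function satisfying this inequality also satisfies
$$H_{I_0}(t)\le\binom{t+E}{E}\qquad(t\ge J).$$

*Step 3: irreducibility.* Scale the anchors into an affine hyperplane as above. Put $L=\lceil(E\log_2Q)^2\rceil$, so that $H_{I_0}(LQ)<2^{L-1}$, and put $a=\lceil2\log_2Q\rceil+5$. Choose a nonempty $I\subseteq I_0$ maximizing
$$|I|\prod_{i=1}^LH_I(iQ)^{-a}.$$
Then $|I|\ge2^{-aL^2}|I_0|$, and $2^{aL^2}$ is small. For some $i<L$ we have $H_I((i+1)Q)\le2H_I(iQ)$. By maximality, a subset of $I$ of density $\theta$ retains at least a fraction $\theta^{1/a}$ of each Hilbert value in the product.

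Suppose a polynomial of degree at most $Q$ has zero set $I'\subset I$ of density $\theta\in[1/Q,1)$. Multiplication by it gives
$$H_I((i+1)Q)\ge H_{I'}((i+1)Q)+H_{I\setminus I'}(iQ).$$
Hence $1\ge\theta^{1/a}+\frac12(1-\theta)^{1/a}$. For $\theta\le1/2$ this fails because both powers exceed $2/3$. For $\theta\ge1/2$ it fails because $\theta^{1/a}\ge1-2(1-\theta)/a$. ∎

Now take a $Q$-irreducible minor in $\mathbb F^e$, with $Q\ge e^{10}$ and window $V$. Let $w$ be a constant. For a subspace $\Delta\subseteq V^w$, write $\Delta(x)\subseteq\mathbb F^w$ for its space of values at $x$.

The *rank* of $\Delta$ is the maximum of $\dim\Delta(x)$ over the anchors. It is attained at all but a fraction $1/Q$ of them, which we call *typical*. The *envelope* $\overline\Delta$ consists of all $u\in V^w$ with $u(x)\in\Delta(x)$ at every typical anchor. It has the same rank as $\Delta$.

A *multiplier* is a function on a dense set of anchors that takes no value on more than half of its domain. If its defect is less than $\dim V$, it takes each value at most $\dim V$ times. Indeed, for a nonzero relation $(f,f')$, each form $f'-af$ is nonzero.

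**Lemma 5.** *Let $Z$ be a set of $e-d$ anchors, and let $\Delta\subseteq V^w$ vanish on $Z$ and have rank $c$. Suppose that, for every $z\in Z$, the members of $\overline\Delta$ vanishing on $Z\setminus\{z\}$ have values at $z$ spanning at least $c$ dimensions. Then either $\Delta(x)$ is the same at all typical anchors, or there is a multiplier of defect at most $wd$, defined at all but a fraction $1/Q$ of the anchors.*

*Proof.* Since $q$ is larger than every small number, we can choose coordinates on $\mathbb F^w$ in which the value spaces at all $z\in Z$, and one typical $\Delta(x)$, project onto the first $c$ coordinates. Away from the zeros of one minor, every $u\in\overline\Delta$ satisfies
$$u_b=\sum_{a\le c}Y_{ba}u_a\qquad(b>c),$$
where the $Y_{ba}$ are ratios of minors.

Let $V_Z$ be the $d$-dimensional space of forms vanishing on $Z$. Choose $\phi_z\in V$ equal to $1$ at $z$ and $0$ on $Z\setminus\{z\}$. Take $u\in\overline\Delta$ vanishing on $Z\setminus\{z\}$ whose first $c$ values at $z$ form the $a$-th unit vector. Since $u-u(z)\phi_z\in V_Z^w$, we get
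$$Y_{ba}\phi_z\in V+\sum_{a'\le c}Y_{ba'}V_Z.$$
The $\phi_z$ and $V_Z$ span $V$, so each $Y_{ba}$ has defect at most $cd$. By irreducibility, each is either constant or a multiplier. ∎

We next make a remark about random anchors. A polynomial in $O(e)$ anchors, of degree at most $e^{10}$ in each, vanishes either always or with probability $O(e^{-9})$. This follows by induction on the number of anchors. So a matrix of size $O(e^2)$, with entries of bounded degree in each anchor, has its maximal rank except with that probability.

Every dimension in the next proof is obtained from ranks of such matrices. A basis of a window is given by determinants, the rank of a space is read at a fresh anchor, and membership in an envelope is tested at $we$ fresh anchors. We may therefore compute with the typical values of these dimensions. They are unchanged when anchors playing the same role are permuted.

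**Proposition 4.** *There is a small $K\ge d_*$ such that every $e^{10}$-irreducible critical minor of dimension $e\ge K$ has a multiplier of defect at most $K$, defined at all but a fraction $e^{-10}$ of its anchors.*

*Proof.* Put $\rho=\lceil3/\beta\rceil$. Choose a small multiple $d_0\ge D(d_*)$ of $r$, and a small $d_1\ge\max_{0\le i\le\rho}D(d_0+i)$. Put $K=d_1^2$, and suppose there is no such multiplier.

Take random anchors $z_1,z_2,\dots$, and let $V_d$ consist of the forms vanishing at $z_1,\dots,z_{e-d}$. Let $f=(f_1,\dots,f_w)$ be a basis of $V_w$. For a list $B$ of vectors, put
$$\Delta(d,w;B)=\{u\in V_d^w:\ u(v)\in\mathbb Ff(v)\text{ for all }v\in B\}.$$
Here $2\le w\le20\rho^2$, and we write $\theta=w/(w-1)$.

*Step 1: for $d_0\le d\le2d_1$, a list of $(\theta+o(1))d$ random anchors gives $\dim\Delta(d,w;B)=o(d)$.*

Let $\delta(d,j)$ and $c(d,j)$ be the dimension and rank for a list of $j$ random anchors. The rank is nondecreasing in $d$ and nonincreasing in $j$, and
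$$\delta(d,j)-\delta(d,j+1)=c(d,j)-1.$$
Increasing $d$ by one raises $\delta$ by at most $w$. If the rank stays equal to some $c<w$, the increase is at most $c-1$. Otherwise Lemma 5 would apply, by symmetry among the $z_i$. Its constant alternative is impossible because the values of $f$ span $\mathbb F^w$.

So the increase is at most $\theta(c-1)$ whenever the rank is unchanged. It follows that
$$\delta(d+w-1,j+w)\le\delta(d,j)+w^2\,\mathbf 1\big[c(d+w-1,j+w)\ne c(d,j+w)\big].$$
Sum this along the progression starting at $(w,j_0)$, and average over $0\le j_0\le\sqrt d$. For each $j$ the rank changes at most $w$ times. Hence some $j_0$ gives a total of $O(\sqrt d)$, as required.

*Step 2: an envelope of bounded rank.*

Apply Lemma 4 to the contraction from dimension $d_0$ to $d_*$. Fix $b_1,\dots,b_{d_0}$ for which its conclusion has probability at least $1/2$. Let $B$ consist of these vectors and $j=\lfloor\beta d_0\rfloor$ random anchors. A map in Lemma 4 is determined by its scalar factors on the $b_i$, so projection to $\mathbb F^w$ is injective on these maps. Thus $\dim\Delta(d,w;B)\ge8\beta d_0$ for $d\ge d_0$.

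Now write $c(d,w)$ for the rank of this space, where $d_0\le d\le d_0+\rho$. The conditions at the $b_i$ leave at most $2d_0$ dimensions, and each of the $j$ anchors removes at least $c(d,w)-1$ more. Hence $c(d,w)\le\rho$.

Projection from the fresh anchor $z_{e-w}$ maps $\Delta(d,w+1;B)$ into $\Delta(d,w;B)$. For $w\ge\rho$, this gives $c(d,w)\ge c(d,w+1)$. It also shows that the values of $\Delta(d,w;B)$ at $z_{e-w}$ span at least $c(d,w+1)-1$ dimensions.

The numbers $c(d_0+i,20\rho^2-i)$, for $0\le i\le\rho$, are nondecreasing, so two consecutive ones agree. Fix $d$ and $w\ge19\rho^2$ with
$$c(d,w+1)=c(d,w)=c(d+1,w+1)=c(d+1,w)=c,$$
and put $\Delta=\Delta(d,w;B)$. By symmetry, releasing any one of $z_1,\dots,z_{e-d}$ adds at least $c-1$ dimensions without changing the rank. Therefore
$$\dim(\overline\Delta\cap V_t^w)\ge(c-1)(t-d)\qquad(t\ge d).$$

*Step 3: the envelope survives many prescribed zeros.*

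Let $S$ consist of $\lfloor d_1/(2\rho)\rfloor$ fresh anchors. Let $\mathcal H_t$ be the subspace of $\overline\Delta\cap V_t^w$ vanishing on $S$. Then
$$\dim\mathcal H_d=o(d_1),\qquad\dim\mathcal H_{d_1}\ge(c-3/2-o(1))d_1.$$
The increment $\dim\mathcal H_{t+1}-\dim\mathcal H_t$ is the dimension of the values of $\mathcal H_{t+1}$ at any one released anchor. It is thus nondecreasing in $t$, and is at least $c-1$ for $t\ge d_1$.

Choose $t\in[d_1,d_1+\rho]$ for which $\mathcal H_t$ and $\mathcal H_{t+1}$ have equal rank. We claim that this rank is $c$.

Otherwise, Lemma 5 shows that $\mathcal H_t(x)$ is a constant space $U$. The increments force $\dim U=c-1$. Then $\overline\Delta\cap V_d^w$ contains both $\Delta$ and $V_d\otimes U$. Their intersection has bounded dimension, because $f(b_i)\notin U$ for all but boundedly many $i$. So
$$\dim(\overline\Delta\cap V_d^w)\ge(c-1+7\beta)d.$$
Each condition $u(x)\in\mathbb Ff(x)$ at an anchor removes at most $c-1$ of these dimensions. After $(\theta+o(1))d$ conditions, more than $\beta d$ remain. This contradicts Step 1 and proves the claim.

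*Step 4: a description that is too short.*

We describe the contraction $\pi:V_t^*\to V_d^*$. The decoder knows $S$ and a list of $(\theta+o(1))t$ random anchors $x_i$, as vectors of $V_t^*$. Send $f$ and a basis of $\Delta$, as maps on $V_d^*$, using $o(t)$ digits. Then send the projective points $\pi x_i$ in order.

After $i$ points, the decoder knows
$$\mathcal K_i=\{u\in V_t^w:\ u|_S=0,\ u(x_l)\in\Delta(x_l)\text{ for }l\le i\}\supseteq\mathcal H_t.$$
For $i=t-|S|$ this space has dimension at most $ct$. Each further anchor lowers the dimension by the current rank minus $c$. So after $\lfloor|S|/2\rfloor$ more anchors, the rank is at most $\rho+5\rho^2<w$.

At every later anchor $x$, Step 3 gives
$$f(x)\in\mathcal H_t(x)\subseteq\mathcal K_i(x)\ne\mathbb F^w.$$
The decoder therefore knows a hyperplane containing $\pi x$. The whole list costs at most
$$\big(\theta P-1/(4\rho)+O(\varepsilon)\big)t\le\big(P-1/(8\rho)\big)t$$
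digits.

By Step 1, another $o(t)$ digits determine $f$ as a map on $V_t^*$. This fixes the scalar factors of the vectors $\pi x_i$, and hence $\pi$. For small enough $\varepsilon$, Lemma 3(2) is contradicted. ∎

## V. From One Minor to the Whole Code

The bound $K$ in Proposition 4 does not depend on the dimension of the minor. We use this to repair the multiplier whenever some frames fail to respect it. Put
$$K_1=K^4,\quad m=\lceil4\log_2K_1\rceil,\quad T_j=8^{m(m+1-j)}K_1\ \ (0\le j\le m),$$
$$N=T_0^2,\qquad e=N^3,\qquad d=2D(e).$$
All these numbers are small.

Choose a small $Q\ge d^{10}$ so large that Proposition 3, applied from dimensions within $rN$ of $d$ down to $e$, gives $e^{10}$-irreducible subfamilies of density at least $4/Q$.

By Propositions 3 and 4, there is a $Q$-irreducible critical minor with a window $V$ of dimension $d$, anchor set $I$, and multiplier $y_0$ of defect at most $K$. The function $y_0$ is a ratio of two forms of $V$. Its relations are therefore quadratic identities, and they extend to all of $I$. We ignore the at most $d$ zeros of the denominator. Densities below are relative to $I$.

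The *distance* between two windows is the number of frames in which their contracted items differ. Moving a distance $s$ changes a defect by at most $2rs$.

**Lemma 6.** *Let $V'$ be a window of small dimension $s\ge e/2$. On a dense set of its anchors, let $y$ have defect at most $K'\le K_1$, and let some further functions have defect at most $5rN$. Then any $K'+1$ monomials of degree at most $K'$ in the latter functions satisfy a nontrivial linear equation at all but $s$ anchors. Its coefficients are polynomials in $y$ of degree at most $s$.*

*Proof.* The defects of the monomials sum to less than $s$. So some nonzero $u\in V'$ has $Mu\in V'$ for each monomial $M$. By (1), the $(s+1)(K'+1)$ functions $y^iMu$, with $0\le i\le s$, span at most $s(K'+1)$ dimensions. Divide a dependence by $u$. ∎

**Proposition 5.** *Every window $V'$ within distance $N$ of $V$ has a multiplier of defect at most $K_1$ on all but a fraction $d^{-1/4}$ of $I$.*

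*Proof.* Ignore the anchors of the changed frames.

*Step 1: criticality.* For $a\in\mathbb F$, let $E_a\subseteq V^*$ be the common kernel of the forms $u'-au$, where $(u,u')$ ranges over the relations of $y_0$. It has dimension at most $K$ and contains the anchors with $y_0=a$.

Let $Z\subseteq V^*$ be spanned by the images of the new items of $V'$. It is the direct sum of these images. By releasing at most $K$ new items, we arrange that $Z\cap E_0=0$. This changes defects by at most $rK$.

The equations of $E_a$ are linear in $a$, so $Z\cap E_a=0$ for all but $rN$ values of $a$. Moreover, $V^\circ=V\cap V'$ contains a nonzero relation of $y_0$. Thus, with a small number of exceptions, the projective point of an anchor in $(V')^*$ determines its value of $y_0$, and then its point in $V^*$.

This determination is cheap, so the second condition of Definition 2 passes from $V$ to $V'$. Lemma 2 supplies the first condition after a fraction $O(d^{-3})$ of the frames is discarded.

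*Step 2: few candidates.* Contract a list $W$ of $s=\dim V'-e$ random anchors, and denote the resulting spaces by a subscript $W$. W.h.p., Propositions 3 and 4 give a multiplier $y$ of defect at most $K$ on $V'_W$, on a set of density at least $2/Q$.

It has a nonzero relation in $V^\circ_W$. So it is a ratio of forms of $V$, and its relations inside $V$ extend to $I$.

The function $y_0$ has defect at most $K$ on $V_W$. Applying Lemma 6 twice gives two polynomial equations between $y_0$ and $y$. One has degree at most $K$ in $y$, and the other has degree at most $K$ in $y_0$. Both extend to $I$. By irreducibility, an irreducible factor of the first vanishes on $I$. By Bézout's theorem it divides the second, so it has degree at most $K$ in each variable.

Such an equation has at most $K$ solutions among ratios of forms of $V$, since distinct ratios agree on at most a fraction $1/Q$ of $I$. Hence $y$ lies in a family $\mathcal Y$, independent of $W$, with
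$$|\mathcal Y|\le Kq^{(K+1)^2}\le n^{K^3}.$$

*Step 3: releasing $W$.* For $y\in\mathcal Y$, let $R^\circ(y)$ be its space of relations in $V^\circ$ on $I$. W.h.p. the following two statements hold for all $y\in\mathcal Y$.

(a) If a nonzero member of $R^\circ(y)$ vanishes on $W$, then $W$ imposes at least $s-2K^3$ independent conditions on $R^\circ(y)$.

Indeed, a random anchor fails to cut down a nonzero space with probability $n^{-1+o(1)}$. So $2K^3$ failures have probability at most $n^{-(2-o(1))K^3}$.

(b) If $\dim R^\circ(y)\ge d-5rN$, then any pair in $(V')^2$ that is a relation on $W$ and on a set of density at least $1/Q$ is a relation at all but a fraction $d^{-1/2}$ of the retained anchors.

Indeed, modulo $R^\circ(y)$ there are $q^{O(N)}$ choices for the first form $f$. For each, at most $2Q$ forms agree with $yf$ on a fraction $1/Q$ of $I$, because distinct forms agree at no more than $2d$ anchors. A pair failing on a fraction $d^{-1/2}$ passes all of $W$ with probability $\exp(-\Omega(\sqrt d))$. A union bound proves (b).

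Return to the multiplier of Step 2. It has at least $e-K-2rN$ independent relations in $V_W^\circ$. Together with (a), this gives the hypothesis of (b).

Add to $R^\circ(y)$ a basis of the relations in $V'_W$. By (b), all of them hold outside a fraction $ed^{-1/2}+O(d^{-3})\le d^{-1/4}$ of $I$. By (a), the sum has dimension at least
$$(s-2K^3)+(e-K)=\dim V'-2K^3-K.$$
After restoring the items released in Step 1, the defect is at most $2K^3+(r+1)K\le K_1$. ∎

**Lemma 7.** *Let $V'$ be within distance $N/2$ of $V$. Let $y$, with domain $J$, be given by Proposition 5, and let $K_1\le T\le T_0$. Suppose that on every window within distance $20T$ of $V'$, the defect of $y$ is less than $T$ on some subset of $J$ of density at least $3/4$. Then some function constant on frames has defect $O(T)$ on $C$ and takes each value on $O(T)$ frames.*

*Proof.* Consider a window within distance $10T$ of $V'$, with a space of relations valid on a subset of $J$ of density at least $3/4$. We first note:

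$(*)$ No $T$ vectors from distinct free frames impose $2T$ independent conditions on this space.

Otherwise, contracting them lowers the dimension of the window by $T$, and that of its relations on any dense part of the subset by $2T$. The defect becomes at least $T$ on each such part. Two sets of density $3/4$ meet in density at least $1/2$, so this contradicts the hypothesis.

To *prune* a space of pairs, repeatedly choose a vector from a new free frame at which the pairs take values of dimension two, and keep the pairs vanishing there. By $(*)$, pruning takes fewer than $T$ steps.

*Step 1: a common domain.* For a set $S$ of at most $8T$ frames, let $V_S$ be obtained from $V'$ by releasing their items. Prune the relations in $V_S$ given by the hypothesis. The result has dimension at least $\dim V_S-3T$.

It also contains at least $\dim V'-3T$ independent relations in $V'$ valid on all of $J$. These vanish together at no more than $3T$ anchors. At every other anchor outside the frames used in pruning, the pruned space has one-dimensional values, so its ratio is $y$. Imposing the at most $4T$ remaining conditions gives
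$$\operatorname{def}(y,V_S)\le7T\quad\text{on }J.$$

*Step 2: relations in $C$.* Starting from the empty set, add frames to a set $S_0$ while doing so increases this defect. Then $|S_0|\le7T$. Releasing any further item adds at least as many relations as its size.

Let $R$ be the sum, over all frames $i$, of the relations on $J$ in $V_{S_0\cup\{i\}}$. The new parts are independent modulo $V_{S_0}^2$, so $\dim R\ge\kappa-7T$.

Prune $R$, allowing all frames. If this took $T$ steps, then $2T$ of the summands would already have rank $2T$ at the chosen vectors. Releasing $S_0$, those $2T$ frames, and the frames of the chosen vectors would contradict $(*)$.

Requiring the pairs also to vanish on the frames used, we obtain $R'\subseteq R$ of dimension at least $\kappa-O(T)$. Its values at every frame vector have dimension at most one.

*Step 3: the global function.* Each vector at which $R'$ is nonzero has a ratio in $\mathbb F\cup\{\infty\}$. Since $q\ge g/3$, some ratio occurs at only $O(1)$ vectors. Make it $\infty$ by a linear change of the two coordinates. A pair $(0,f')\in R'$ then vanishes on all but $O(1)$ frames, so it is zero. Thus $R'$ is a graph over a subspace of $C$ of codimension $O(T)$.

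On all but $O(T)$ frames, this subspace takes every tuple of values with sum zero. On such a frame, the ratios $a_j$ satisfy $\sum_ja_jt_j=0$ whenever $\sum_jt_j=0$. So they are equal. Let $\bar y$ be their common value, and put $\bar y=0$ on the exceptional frames.

Keeping the pairs that vanish on the exceptional frames gives a subspace $C'$ of codimension $O(T)$ with $\bar yC'\subseteq C$. This bounds the defect.

Finally, consider multiplication by $\bar y-a$ on $C'$. Its image vanishes on the frames with $\bar y=a$, and its kernel vanishes on the others. One of these two classes has at least $g/2\ge\kappa/r$ frames. So either the image or the kernel has dimension less than $r$, and the other has codimension $O(T)$ in $C$. Hence one class has $O(T)$ frames.

On all but $O(T)$ anchors of $J$, the function $\bar y$ is a fractional linear transform of the multiplier $y$. So the class with $O(T)$ frames must be $\bar y=a$. ∎

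**Theorem 1.** *For every $r\ge2$ and $A>0$ there is a constant $c$ with the following property. Let $\mathcal C$ be an $(n,k,r)$ MR-LRC over $\mathbb F_q$ with $k>r$, $h\ge2$, $n\ge c$ and $q\le n^A$. Then there is $y\in\mathbb F_q^n$, constant on each repair set and taking no value on more than $\Lambda_c$ repair sets, such that*
$$\dim(\mathcal C+y\star\mathcal C)\le k+\Lambda_c,\qquad\Lambda_c=\exp((\log\log n)^c).$$

*Proof.* Otherwise, take a sequence of counterexamples with $c\to\infty$. It suffices to find $y$ with small defect and small multiplicities. If $\kappa$ is small, any $y$ taking each value on at most three repair sets will do. So assume that $\kappa$ is not small.

Start with $V_0=V$. For $j=0,\dots,m$, let $y_j$ be the multiplier given by Proposition 5 for $V_j$. If Lemma 7 applies with $T=T_j$, we are done. Otherwise there is a window $V_{j+1}$, within distance $20T_j$ of $V_j$, such that
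$$\operatorname{def}(y_j,V_{j+1})\ge T_j\tag{5}$$
on every subset of the domain of density at least $3/4$. All these windows are within distance $N/2$ of $V$.

Suppose all $m+1$ rounds are completed. The common domain $J$ of the $y_j$ has density $1-o(1)$.

Lemma 6 gives a polynomial equation between $y_0$ and each other $y_j$. Remove any factors involving only $y_0$. The equations define an algebraic set of dimension at most one. Its degree is at most $(2d)^m$, which is small. Choose an irreducible component $X$ over $\overline{\mathbb F}$ containing the points $(y_0(x),\dots,y_m(x))$ for a dense set of anchors $x$.

The number of distinct such points is not small, and each coordinate is nonconstant on $X$. By Bézout's theorem, every equation from Lemma 6 holds on $X$.

If $y_j$ had degree greater than $K_1$ as a function on the curve $X$, some $K_1+1$ monomials of degree at most $K_1$ would be independent over $\overline{\mathbb F}(y_j)$. This contradicts Lemma 6 for $V_j$. So each $y_j$ has degree at most $K_1$.

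On a smooth projective curve, the functions with poles bounded by an effective divisor of degree $t$ form a space of dimension at most $t+1$. Applied to the smooth model of $X$, this shows that the $2^{m+1}$ multilinear monomials in the $y_j$ span at most
$$1+(m+1)K_1<2^{m+1}$$
dimensions. Hence a nonzero multilinear polynomial over $\mathbb F$ vanishes on a dense set of anchors.

Every multilinear polynomial $G$ in the $y_j$ has defect less than $d$ on $V$. So $Gu\in V$ for some nonzero $u\in V$. It follows that $G$ vanishes either at no more than $d$ anchors of $J$, or at all but $d$ of them.

Among the nonzero polynomials of the second kind, choose one whose smallest variable index $j$ is as large as possible. Outside at most $2d$ anchors, it gives
$$y_j=G_1/G_2,$$
with $G_1,G_2$ multilinear in $y_{j+1},\dots,y_m$. We have $j<m$, since $y_m$ is a multiplier.

Each later $y_i$ has defect at most $100rT_{j+1}$ on $V_{j+1}$. Therefore
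$$\operatorname{def}(y_j,V_{j+1})\le2^{m+1}m\cdot100rT_{j+1}<8^mT_{j+1}=T_j,$$
contradicting (5). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

1. *For some $t\le(r+2)\Lambda_c$, vectors $u_j\in\mathbb F_q^n$ and integers $k_j$ with sum $k$,*
$$\mathcal C=\bigoplus_{j=1}^t\{u_j\star f(y):\ f\in\mathbb F_q[X],\ \deg f<k_j\}.$$
*In particular, $\dim(\mathcal C\star\mathcal C)\le(t+1)k$.*
2. *Let $(I\mid M)$ be any systematic generator matrix of $\mathcal C$, or of a code obtained from it by puncturing and shortening. Then the matrix $\big((y_i-y_j)M_{ij}\big)$ has rank at most $\Lambda_c$.*
3. *Each correctable erasure pattern can be corrected by a linear circuit of size $n^{1+o(1)}$.*

*Proof.* The relations $(f,yf)$ define a matrix pencil whose first map is injective. Its Kronecker normal form [20, Ch. XII] splits $\mathcal C$ into at most $\Lambda_c$ chains $u,yu,y^2u,\dots$ and a $y$-invariant subspace. The latter is the direct sum of its parts supported on the level sets of $y$. Each part has dimension at most $(r+1)\Lambda_c$, so the invariant subspace is a direct sum of at most that many chains. Multiplying chains in pairs bounds the Schur square. This proves part 1.

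The rank in part 2 equals the defect, which cannot increase under puncturing or shortening.

For part 3, choose an information set among the unerased symbols. By part 2, its matrix $M$ is a sum of at most $\Lambda_c$ diagonally scaled matrices $(1/(y_i-y_j))$, apart from the $O(n\Lambda_c)$ entries with $y_i=y_j$. Each scaled matrix can be applied with $n(\log n)^{O(1)}$ operations by fast multipoint evaluation [21]. ∎

## VI. Conclusion

We showed that, for fixed locality $r\ge2$, a polynomial bound on the field size forces Reed–Solomon structure on an MR-LRC and on all its MDS minors. This gives a field-size obstruction that depends on the form of those minors rather than on their lengths. A family of such codes whose MDS minors all require displacement rank at most $n^{o(1)}$ passes the test, while one containing minors that require displacement rank $n^{\Omega(1)}$ for every admissible evaluation vector needs fields of superpolynomial size.

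The constant in Theorem 1 comes from a compactness argument and is not explicit. The proof uses the local parities in an essential way, and we have not proved the corresponding statement for arbitrary MDS codes.
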